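# Quantum State Tomography for Tensor Networks in Two Dimensions without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum state tomography (QST) of an unstructured state requires exponentially many copies. For projected entangled-pair states (PEPSs) and operators (PEPOs), Qin and Zhu stated that constrained least squares needs only polynomially many copies under two measurement schemes: (i) spherical $t$-designs with $t\ge3$, and (ii) Haar random projective measurements. We give a short argument that uses no nets, no chaining, no small ball method and no bounds on the tensor factors. A single lemma replaces them, and its proof is a count of monomials followed by the Cauchy–Schwarz inequality.

For (ii) we obtain the theorem at full strength. For (i) the statement needs a correction: for every fixed $t\ge3$, we construct an exact $t$-design on which the stated estimator fails to recover a product state from exponentially many copies. We prove the stated sample complexity and confidence for all $t\ge3$ once a majority constraint is added, and for the unmodified estimator when $t$ grows with the number of parameters.

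**Keywords:** Quantum state tomography, PEPS, PEPO, stable embedding, stable recovery, Haar random projective measurements, spherical $t$-designs.

## 1 Introduction

QST estimates the density matrix of $n$ qudits, of size $d^n\times d^n$, from measurements on identical copies. The number of copies must be exponential in $n$, even for states of low rank [2]. Tensor networks describe many physical states with far fewer parameters. In one dimension, polynomial bounds for matrix product operators were given in [3] for Haar random bases, and in [4] for $t$-designs with $t$ sufficiently large.

In two dimensions the networks contain loops, and no canonical form is available. Qin and Zhu [1] formulated the corresponding bounds for PEPSs and PEPOs. Their argument places a net on each tensor factor, assumed bounded. It combines these nets with a modified small ball method, a concentration inequality for dependent subexponential variables, a multinomial tail bound and further estimates from [3]. The later frameworks [5, 6] also use covering numbers. For general polynomial images, Zhang and Kileel obtained covering numbers [7] and norming sets [8] from algebraic geometry. For a network with $P$ parameters, these give complexities of order $Pn\log d$ and $P\log(Pn)$, respectively, whereas the bounds of [1] call for $P\log(1+n)$.

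**Our contribution:** We use only that the entries of a tensor network are low-degree polynomials in its factors. This makes a moment bound for one state hold uniformly over all states, at a controlled cost (Lemma 1). The stable embedding then follows from a fourth moment. We bound the statistical error by a coupling with the outcomes of the maximally mixed state, which are independent of the bases.

**Theorem 1** (informal version of Theorems 4 and 5). *Let $D=ndT^4\log(1+n)$ for a PEPS of bond dimension $T$, and $D=nd^2R^4\log(1+n)$ for a PEPO of bond dimension $R$. Measure either (i) $M$ copies with a $t$-design, $t\ge3$, or (ii) $M$ copies in each of $Q$ Haar random bases, where*

$$
\text{(i)}\ \ M=\Omega(D/\epsilon^2),\qquad\qquad \text{(ii)}\ \ Q=\Omega(D),\quad QM=\Omega\big(D(\log Q+n\log d)^2/\epsilon^2\big).
$$

*With high probability, constrained least squares has error at most $\epsilon$, in trace norm for a PEPS and in Frobenius norm for a PEPO. In case (i) the constraints include a majority condition, which can be dropped if $t\ge2\lceil D\rceil+1$.*

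These are the bounds of [1, Theorems 1 and 2], whose informal wording abbreviates $(\log Q+n\log d)^2$ to $n^2$. Case (ii) gives [1, Theorems 7 and 8] unchanged. Case (i) differs from [1, Theorems 5 and 6], which have no majority condition. Those two statements are false as written.

**Theorem 2** (informal version of Theorem 6). *For every fixed $t\ge3$, there are $t$-designs on which least squares over product states has constant error with probability tending to one, even with $2^{n/(3t+3)}$ copies.*

Several ideas come from earlier work. The Cauchy–Schwarz step in Lemma 1 is the classical Christoffel function bound. Barvinok [9] combined it with tensor powers to estimate maxima by moments; see also [10] for a moment method for random tensors. Comparing unitary and Gaussian matrices by Jensen's inequality goes back to Marcus and Pisier [11]; see also [12]. The majority condition is a median-of-means tournament of Lugosi and Mendelson [13]. Medians were analyzed through VC dimension in [14] and applied to 3-designs in [15]. Our counterexample treats moduli and phases separately, as in the designs of [16].

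### 1.1 Notation

We write $N=d^n$ with $d\ge2$, $(\cdot)^\dagger$ for the Hermitian transpose, and $e_k$ for the standard basis vectors. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. For a random variable, $\|Z\|_{(r)}=(\mathbb E|Z|^r)^{1/r}$. The letter $C$ denotes a sufficiently large universal constant, and $a\lesssim b$ means that $a$ is at most a universal constant times $b$.

## 2 Preliminaries of Quantum State Tomography

### 2.1 Quantum measurements

The unknown state $\rho^\star\in\mathbb C^{N\times N}$ is positive semidefinite with unit trace. A positive operator-valued measure (POVM) is a family of positive semidefinite matrices with sum $I$. Given $Q$ POVMs $\{A_{i,k}\}_k$, put $\mathcal A_i(\rho)=(\operatorname{trace}(A_{i,k}\rho))_k$ and $\mathcal A=(\mathcal A_1,\dots,\mathcal A_Q)$. The $i$-th POVM yields $M$ independent outcomes with law $p_i=\mathcal A_i(\rho^\star)$ and empirical frequencies $\widehat p_i$. The statistical error is $\eta=\widehat p-\mathcal A(\rho^\star)$, with blocks $\eta_i=\widehat p_i-p_i$.

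### 2.2 Tensor Networks in Two Dimensions

**PEPS and PEPO.** Take a rectangular lattice with $n$ sites and give each edge $e$ a bond dimension $\chi_e$. Each site $v$ carries a complex tensor with one bond index per incident edge, and with one physical index (PEPS) or two (PEPO) of size $d$. Multiplying the $n$ tensors and summing over the bond indices gives a vector $u$ or a matrix $\rho$. The model class $\mathbb X$ consists of all such $uu^\dagger$ with $\|u\|_2=1$ (PEPS), or of all such Hermitian $\rho$ with unit trace (PEPO). The number of tensor entries is

$$
P=\sum_v d\prod_{e\ni v}\chi_e\quad\text{(PEPS)},\qquad P=\sum_v d^2\prod_{e\ni v}\chi_e\quad\text{(PEPO)}.
$$

From now on,

$$
D=P\log(1+n),\qquad s=\lceil D\rceil .
$$

Thus $D$ is the quantity $D_{\rm PEPS}$ or $D_{\rm PEPO}$ of [1], and $1<D\le s\le2D$.

**Differences of tensor networks.** The possible directions of the estimation error form the set

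$$
\mathbb D=\Big\{\frac{\rho-\sigma}{\|\rho-\sigma\|_F}:\ \rho,\sigma\in\mathbb X,\ \rho\ne\sigma\Big\}.
$$

Its elements are traceless Hermitian matrices of unit Frobenius norm. The recovery proofs use the network structure only through the following lemma, proved in Appendix A.

**Lemma 1** (From pointwise to uniform bounds). *Let $m\ge D$ be an integer. Let $F(X)$ be a polynomial of degree at most $m$ in the entries of $X$, whose coefficients are square-integrable complex random variables. Then*

$$
\mathbb E\sup_{X\in\mathbb D}|F(X)|^2\le e^{8\sqrt{Dm}}\,\sup_{X\in\mathbb D}\mathbb E|F(X)|^2 .
$$

### 2.3 Measurement settings

For a uniformly random unit vector $w\in\mathbb C^N$, the standard moment formula (see, e.g., [17]) is

$$
\mathbb E\prod_{j=1}^r w^\dagger B_jw=\frac{1}{N(N+1)\cdots(N+r-1)}\sum_{\pi\in S_r}\ \prod_{\text{cycles }(j_1\cdots j_l)\text{ of }\pi}\operatorname{trace}(B_{j_1}\cdots B_{j_l}). \tag{1}
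$$

Let $X\in\mathbb D$. If every $B_j$ is $X$ or $\rho^\star$, each trace has modulus at most one, and a cycle consisting of a single $X$ contributes zero. Counting the remaining permutations gives

$$
\mathbb E(w^\dagger Xw)^2=\frac1{N(N+1)},\qquad \mathbb E(w^\dagger Xw)^4\le\frac9{N^2(N+1)^2}, \tag{2}
$$

$$
\mathbb E(Nw^\dagger\rho^\star w)(Nw^\dagger Xw)^2\le3,\qquad \mathbb E(Nw^\dagger\rho^\star w)^r\le r!. \tag{3}
$$

**Spherical $t$-design POVMs.** Unit vectors $w_1,\dots,w_K$ form a $t$-design if $\frac1K\sum_k(w_kw_k^\dagger)^{\otimes r}=\mathbb E(ww^\dagger)^{\otimes r}$ for all $r\le t$. Here $Q=1$, and the POVM is $\{\frac NKw_kw_k^\dagger\}_k$. For $t\ge2$ and Hermitian $B$, formula (1) gives

$$
\|\mathcal A(B)\|_2^2=\frac{N\big(\|B\|_F^2+(\operatorname{trace}B)^2\big)}{K(N+1)}\ge\frac{2}{3K}\|B\|_F^2. \tag{4}
$$

**Haar random projective measurements.** Let $U_1,\dots,U_Q$ be independent Haar unitaries with columns $\phi_{i,k}$, and let $A_{i,k}=\phi_{i,k}\phi_{i,k}^\dagger$. Then $\mathcal A_i(X)$ is the diagonal of $U_i^\dagger XU_i$.

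**Theorem 3** (Stable embedding). *If $Q\ge CD$, then with probability at least $1-e^{-Q/72}$,*

$$
\|\mathcal A(X)\|_2^2\ge\frac{Q}{6N}\qquad\text{for all }X\in\mathbb D.
$$

See Appendix B for the proof.

## 3 Stable Recovery for Empirical Measurements

The estimator of [1] minimizes

$$
\ell(\rho)=\|\mathcal A(\rho)-\widehat p\|_2^2\qquad\text{over }\rho\in\mathbb X. \tag{5}
$$

We need only that $\widehat\rho\in\mathbb X$ satisfies $\ell(\widehat\rho)\le\ell(\rho^\star)$, as every global minimizer does. If $\widehat\rho\ne\rho^\star$, expanding the squares gives

$$
\|\widehat\rho-\rho^\star\|_F\,\|\mathcal A(X)\|_2^2\le2\langle\eta,\mathcal A(X)\rangle,\qquad X=\frac{\widehat\rho-\rho^\star}{\|\widehat\rho-\rho^\star\|_F}\in\mathbb D. \tag{6}
$$

The theorems below cover PEPSs and PEPOs together. A difference of two pure states has rank at most two, so for PEPSs the choice $\epsilon=\delta/\sqrt2$ gives $\|\widehat\rho-\rho^\star\|_1\le\delta$.

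For a design, form $2s$ disjoint batches of $\lfloor M/(2s)\rfloor$ outcomes, and let $\ell_b$ be the loss (5) computed from batch $b$. Say that $\rho$ *beats* $\sigma$ if $\ell_b(\rho)<\ell_b(\sigma)$ for more than $s$ batches. The majority constraint is membership in

$$
\mathbb X_\epsilon=\{\rho\in\mathbb X:\ \rho\text{ beats every }\sigma\in\mathbb X\text{ with }\|\sigma-\rho\|_F>\epsilon\}.
$$

**Theorem 4** (Stable recovery under $t$-design POVMs). *Let $0<\epsilon\le2$. Measure a state $\rho^\star\in\mathbb X$ with a $t$-design POVM $M\ge CD/\epsilon^2$ times. Each of the following holds with probability at least $1-e^{-D}$.*

*(a) If $t\ge3$, then $\rho^\star\in\mathbb X_\epsilon$, and every $\widehat\rho\in\mathbb X_\epsilon$ satisfies $\|\widehat\rho-\rho^\star\|_F\le\epsilon$. This applies in particular to least squares over $\mathbb X_\epsilon$.*

*(b) If $t\ge2s+1$, then every $\widehat\rho\in\mathbb X$ with $\ell(\widehat\rho)\le\ell(\rho^\star)$ satisfies $\|\widehat\rho-\rho^\star\|_F\le\epsilon$.*

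Appendix C contains the proof. Any two density matrices are within Frobenius distance $\sqrt2$, so an accuracy $\epsilon>2$ requires no measurements.

**Theorem 5** (Stable recovery under Haar random projective measurements). *Let $\epsilon>0$. Measure a state $\rho^\star\in\mathbb X$ in each of $Q$ Haar random bases $M\ge1$ times, where*

$$
Q\ge CD,\qquad QM\ge\frac{CD(\log Q+n\log d)^2}{\epsilon^2}.
$$

*With probability at least $1-e^{-(\log Q+n\log d)}-e^{-D}$, every $\widehat\rho\in\mathbb X$ with $\ell(\widehat\rho)\le\ell(\rho^\star)$ satisfies $\|\widehat\rho-\rho^\star\|_F\le\epsilon$.*

This is proved in Appendix D. The last theorem shows that Theorem 4(b) cannot be extended to any fixed $t$.

**Theorem 6** (Failure of (5) for fixed $t$). *Fix $t\ge3$. Let $d=2$, let all bond dimensions be one, and let $\rho^\star$ be the all-zero product state. For all large $n$ there is a $t$-design with the following property. For any $1\le M\le2^{n/(3t+3)}$, with probability $1-o(1)$ as $n\to\infty$, every global minimizer of (5), over PEPSs or over PEPOs, satisfies*

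$$
\|\widehat\rho-\rho^\star\|_1\ge\|\widehat\rho-\rho^\star\|_F>1/4 .
$$

The construction is in Appendix E and is not used in the other proofs.

**Discussion.** In Theorem 6 we have $D=O(n\log n)$, so it contradicts [1, Theorems 5 and 6]. The multinomial tail bound in [1, Appendix C] has a Gaussian regime and an exponential regime, and the argument there assumes that the Gaussian one applies. A fixed number of moments does not ensure this.

Theorems 3–5 hold, with the same proofs, for any fixed subset of $\mathbb X$ that contains $\rho^\star$. One may therefore impose positivity, exact ranks or bounded factors. The geometry of the lattice is not used either, so it can be replaced by any graph on $n$ sites.

## 4 Conclusion

Counting monomials suffices to obtain the complexity $P\log(1+n)$ for tensor networks with loops. It proves the Haar guarantee of [1] as stated, and the design guarantee with a correction that Theorem 6 shows cannot simply be omitted. Like those of [1], these results concern the number of copies and do not supply efficient algorithms. We have not determined the slowest growth of $t$ for which the unmodified estimator succeeds on every $t$-design.

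## Appendix A. Proof of Lemma 1

The entries of $\rho\in\mathbb X$ are polynomials of degree at most $2n$ in the $2P$ real and imaginary parts of the tensor entries. Every $X\in\mathbb D$ has the form $\tau(\rho-\sigma)$, and we treat $\tau$ as one more variable. Then $F(X)$ is a polynomial of degree at most $b=3nm$ in at most $a=5P$ variables. By the binomial theorem, its number of coefficients is at most

$$
\binom{a+b}{a}\le(1+1/x)^a(1+x)^b\qquad\text{for every }x>0 .
$$

Take $x=\sqrt{D/m}\,/n$. Bernoulli's inequality gives $1+1/x\le(1+n)^{\sqrt{m/D}}$. Hence the right side is at most $e^{5\sqrt{Dm}}e^{3\sqrt{Dm}}$.

The coefficients are random variables. Let $\zeta_1,\dots,\zeta_J$ be an orthonormal basis of their span in $L^2$, so $J\le e^{8\sqrt{Dm}}$. Outside a single null set, $F(X)=\sum_jc_j(X)\zeta_j$ for all $X\in\mathbb D$, with nonrandom $c_j(X)$. By Cauchy–Schwarz,

$$
|F(X)|^2\le\sum_j|c_j(X)|^2\sum_j|\zeta_j|^2=\big(\mathbb E|F(X)|^2\big)\sum_j|\zeta_j|^2 .
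$$

Take the supremum over $X$ and then the expectation. ∎

## Appendix B. Proof of Theorem 3

Put $Y_i(X)=(N+1)\sum_k(\phi_{i,k}^\dagger X\phi_{i,k})^2$. For $X\in\mathbb D$, these variables are independent and nonnegative. By (2) and Cauchy–Schwarz, $\mathbb EY_i=1$ and $\mathbb EY_i^2\le9$. Consider the polynomial of degree $2Q$

$$
F=\prod_{i=1}^Q\Big(1-\frac{1+\sqrt{-1}}{18}\,Y_i\Big),\qquad |F|^2=\prod_{i=1}^Q\Big(1-\frac{Y_i}9+\frac{Y_i^2}{162}\Big).
$$

Independence gives $\mathbb E|F|^2\le(17/18)^Q\le e^{-Q/18}$. Since $1-z+z^2/2\ge e^{-z}$ for $z\ge0$, we also have $|F|^2\ge e^{-\sum_iY_i/9}$. By Markov's inequality and Lemma 1,

$$
\mathbb P\Big(\inf_{X\in\mathbb D}\sum_iY_i(X)\le\frac Q4\Big)\le e^{Q/36}\,e^{8\sqrt{2DQ}}\,e^{-Q/18}\le e^{-Q/72}.
$$

Outside this event, $\|\mathcal A(X)\|_2^2\ge Q/(4(N+1))\ge Q/(6N)$ on $\mathbb D$. ∎

## Appendix C. Proof of Theorem 4

Let $v_1,\dots,v_M$ be the observed design vectors, and put $f_X(w)=Nw^\dagger Xw$. Then

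$$
Z(X):=K\langle\eta,\mathcal A(X)\rangle=\frac1M\sum_{j=1}^M\big(f_X(v_j)-\mathbb Ef_X(v_j)\big).
$$

By (4), inequality (6) implies

$$
\|\widehat\rho-\rho^\star\|_F\le3Z(X). \tag{7}
$$

With $w$ uniform on the sphere, the design property gives

$$
\mathbb Ef_X(v_j)^r=\mathbb E\big[(Nw^\dagger\rho^\star w)f_X(w)^r\big]\qquad\text{for }r\le t-1. \tag{8}
$$

**(a)** Let $h=\lfloor M/(2s)\rfloor$, and let $Z_b$ be the analogue of $Z$ for batch $b$. The $Z_b$ are independent and linear in $X$. By (8) and (3), $\mathbb EZ_b(X)^2\le3/h$ on $\mathbb D$.

If $\rho^\star\notin\mathbb X_\epsilon$, some $\sigma\in\mathbb X$ with $\|\sigma-\rho^\star\|_F>\epsilon$ has $\ell_b(\sigma)\le\ell_b(\rho^\star)$ on a set $S$ of $s$ batches. Applying (7) to each of them, we find one $X\in\mathbb D$ with $Z_b(X)\ge\epsilon/3$ for all $b\in S$. There are at most $4^s$ sets $S$. Lemma 1 for $F=\prod_{b\in S}Z_b$ and Markov's inequality give

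$$
\mathbb P(\rho^\star\notin\mathbb X_\epsilon)\le4^se^{8s}\Big(\frac3h\Big)^s\Big(\frac3\epsilon\Big)^{2s}\le e^{-s},
$$

because $h\epsilon^2\ge108e^9$ when $C$ is large. Two matrices cannot beat each other, so any two elements of $\mathbb X_\epsilon$ are within distance $\epsilon$.

**(b)** By (8), $\mathbb EZ(X)^{2s}$ is unchanged if the $v_j$ are instead drawn from the density $Nw^\dagger\rho^\star w$ on the sphere. For that law, Cauchy–Schwarz, (3) and Lemma 3 of Appendix F with $y=\pm e_1$ give

$$
\mathbb Ee^{|f_X(v_j)|/12}\le\big(2\,\mathbb Ee^{|f_X(w)|/6}\big)^{1/2}\le4 .
$$

Expanding the exponential, we obtain a universal $c>0$ with $\mathbb Ee^{c\lambda(f_X(v_j)-\mathbb Ef_X(v_j))}\le e^{\lambda^2}$ for $|\lambda|\le1$. Since $M\ge s$, Lemma 2 shows that $W=cMZ$ satisfies the moment bound (12) with $m=M$. The same bound therefore holds for the design, and Lemma 2 yields $\|\sup_{\mathbb D}|Z|\|_{(2s)}\lesssim\sqrt{D/M}$. By Markov's inequality, $\sup_{\mathbb D}|Z|\le\epsilon/3$ with probability at least $1-e^{-2s}$. Now apply (7). ∎

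## Appendix D. Proof of Theorem 5

For $y=(y_1,\dots,y_Q)\in(\mathbb R^N)^Q$, define

$$
\nu(y)=N\sup_{X\in\mathbb D}|\langle y,\mathcal A(X)\rangle|.
$$

This is a seminorm that depends on the bases. If $y$ is fixed and $\max_i\|y_i\|_2\le1$, then Lemma 3 and independence show that $W=\frac N6\langle y,\mathcal A(X)\rangle$ satisfies the hypothesis of Lemma 2 with $m=Q$. By homogeneity, for every fixed $y$,

$$
\|\nu(y)\|_{(2s)}\lesssim\sqrt{DQ}\,\max_i\|y_i\|_2. \tag{9}
$$

The error $\eta$ depends on the bases, so we compare it with a vector $\xi$ that does not.

**The coupling.** Let $L=\lceil8\log(QN)\rceil$, and let $\mathcal G$ be the event that $p_{i,k}\le L/N$ for all $i,k$. By (3), $\mathbb Ee^{Np_{i,k}/2}\le2$, so $\mathbb P(\mathcal G^c)\le2QNe^{-L/2}$. On $\mathcal G$, the uniform distribution on the $N$ labels can be written as

$$
\tfrac1N\mathbf 1=\tfrac1L\,p_i+\big(1-\tfrac1L\big)p_i'
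$$

for a probability vector $p_i'$.

For each observed outcome $\kappa$ of basis $i$, toss $L$ independent coins with head probability $1/L$ and record one label per coin:

- at the first head, record $\kappa$;
- at any later head, record a fresh sample from $p_i$;
- at a tail, record a fresh sample from $p_i'$.

Off $\mathcal G$, record $L$ fresh uniform labels instead. In either case, given the bases, all recorded labels are independent and uniform. Let $\xi_i$ be the frequency vector of the $LM$ labels of basis $i$, minus $\frac1N\mathbf 1$. Then $\xi$ is independent of the bases.

On $\mathcal G$, each outcome is used with probability $\gamma=1-(1-1/L)^L\ge1/2$. Given the bases and the data, the mean of $\xi_i$ is therefore $\frac\gamma L\widehat p_i$ plus a vector depending only on the bases. Its mean given the bases alone is zero, so that vector is $-\frac\gamma Lp_i$. Hence

$$
\mathbb E[\xi\mid\text{bases, data}]=\frac\gamma L\,\eta\qquad\text{on }\mathcal G. \tag{10}
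$$

**The estimate.** We have $\mathbb E\|\xi_i\|_2^2\le1/(LM)$, and changing one label changes $\|\xi_i\|_2$ by at most $\sqrt2/(LM)$. Lemma 4 gives $\mathbb P(\sqrt{LM}\,\|\xi_i\|_2\ge1+u)\le e^{-u^2}$. Consequently,

$$
\Big\|\max_i\|\xi_i\|_2\Big\|_{(L)}\le Q^{1/L}\big\|\|\xi_1\|_2\big\|_{(L)}\lesssim\frac{\sqrt L}{\sqrt{LM}}=\frac1{\sqrt M}. \tag{11}
$$

Let $r=\min(2s,L)$. Apply Jensen's inequality to (10), then (9) conditionally on $\xi$, and then (11):

$$
\|1_{\mathcal G}\,\nu(\eta)\|_{(r)}\le2L\,\|\nu(\xi)\|_{(r)}\lesssim L\sqrt{DQ/M}.
$$

By Markov's inequality, $\nu(\eta)\lesssim L\sqrt{DQ/M}$ except with probability $e^{-r}+\mathbb P(\mathcal G^c)$. Theorem 3 and (6) now give

$$
\|\widehat\rho-\rho^\star\|_F\le\frac{12\,\nu(\eta)}{Q}\lesssim(\log Q+n\log d)\sqrt{\frac D{QM}},
$$

so the error is at most $\epsilon$ when $C$ is large. The total failure probability is at most

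$$
\big(e^{-Q/72}+e^{-2s}\big)+\big(e^{-L}+2QNe^{-L/2}\big)\le e^{-D}+\frac1{QN}.\qquad∎
$$

## Appendix E. Proof of Theorem 6

Constants in this appendix may depend on $t$, and $n$ is large. Index coordinates by $x\in\{0,1\}^n$, so that $\rho^\star=e_0e_0^\dagger$. Put

$$
\Lambda=N^{1/(t+1)},\qquad \mu_j(v)=\frac1N\sum_x(N|v_x|^2)^j .
$$

Then $\Lambda\le2^{n/4}$ and $M\le\Lambda^{1/3}$.

**Spiked vectors.** The $t$-point Gauss–Laguerre rule has distinct nodes $z_l>0$ and weights $\omega_l>0$ with $\sum_l\omega_lz_l^j=j!$ for $0\le j\le2t-1$. Call a unit vector *spiked at $x$* if $N|v_x|^2=\Lambda$ and $N|v_y|^2\le2\max_lz_l$ for all $y\ne x$.

There is $\beta>0$ such that every unit vector $v$ with $\max_{j\le t}|\mu_j(v)-j!|\le\beta$ shares $\mu_1,\dots,\mu_t$ with a spiked vector. To see this, divide $N-1$ coordinates into $t$ classes of sizes $N_l=\omega_lN+O(1)$, and consider the equations

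$$
\sum_{l=1}^t\frac{N_l}N\,\widetilde z_l^{\,j}=\mu_j(v)-\frac{\Lambda^j}N,\qquad j=1,\dots,t.
$$

Here $N_l/N\to\omega_l$ and $\Lambda^j/N\to0$. The Jacobian $(j\omega_lz_l^{j-1})_{j,l}$ is a rescaled Vandermonde matrix and is invertible. For small $\beta$, the implicit function theorem gives a solution with $0<\widetilde z_l\le2z_l$. Use the entry $\sqrt{\widetilde z_l/N}$ on class $l$ and $\sqrt{\Lambda/N}$ on the remaining coordinate. The equation for $j=1$ says that this vector has unit norm.

**The design.** Start with any $2t$-design; designs of every order exist in every dimension [18]. By (1), the average of $(\mu_j-j!)^2$ over this design is $O(1/N)$ for $j\le t$. By Chebyshev's inequality, we can therefore replace all but an $O(1/N)$ fraction of its vectors by spiked vectors with the same $\mu_1,\dots,\mu_t$.

Now list, with multiplicity, the images of each vector under the group of permutation matrices whose nonzero entries are replaced by $(t+1)$-th roots of unity. For $r\le t$, averaging an entry of $(vv^\dagger)^{\otimes r}$ over the phases gives either zero or a monomial of degree $r$ in the $|v_x|^2$. Averaging over permutations makes this symmetric, hence a polynomial in $\mu_1(v),\dots,\mu_r(v)$. The replacements thus have no effect on these averages, and the list is a $t$-design. Repeated vectors can be made distinct by global phases, which leave the POVM unchanged.

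**The outcomes.** The images of any one vector form a 1-design. So each vector is equally likely to be the source of an outcome, and an outcome is spiked with probability $1-O(1/N)$. Given this, the spike is at $0$ with probability $\Lambda/N$, and otherwise it is uniform on the nonzero strings.

A uniform string has Hamming weight below $n/4$ with probability at most $e^{-n/8}$. Thus, except with probability $M\cdot O(\Lambda/N+e^{-n/8})=o(1)$, all observed vectors $v_1,\dots,v_M$ are spiked at strings of weight at least $n/4$. Assume this from now on.

**The loss.** By (4), minimizing (5) is the same as maximizing

$$
\Psi(\rho)=\frac{2N}M\sum_{j=1}^Mv_j^\dagger\rho v_j-\frac N{N+1}\|\rho\|_F^2 .
$$

If $v_1$ is spiked at $x$, the product state $e_xe_x^\dagger\in\mathbb X$ has $\Psi\ge2\Lambda/M-1\ge2\Lambda^{2/3}-1$.

Now let $\rho\in\mathbb X$ satisfy $\|\rho-\rho^\star\|_F\le1/4$. Write $\rho=c\,B_1\otimes\dots\otimes B_n$, where $3/4\le c\le5/4$ and each $2\times2$ matrix $B_a$ has $B_a(0,0)=1$. Let $\tau_a$ be the Euclidean norm of the other three entries of $B_a$. Then $c^2\sum_a\tau_a^2\le1/16$, so $\sum_a\tau_a^2\le1/9$. It follows that

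$$
\sum_{y,z}|\rho(y,z)|\le\tfrac54\prod_a(1+\sqrt3\,\tau_a)\le\tfrac54e^{\sqrt n},\qquad |\rho(x,x)|\le\tfrac54\,3^{-n/4}
$$

for every $x$ of weight at least $n/4$. If $v$ is spiked at such an $x$, then $N|v_yv_z|=O(\sqrt\Lambda)$ unless $y=z=x$. Therefore

$$
\Psi(\rho)\le O\big(\Lambda3^{-n/4}+\sqrt\Lambda\,e^{\sqrt n}\big)=o(\Lambda^{2/3}),
$$

and $\rho$ is not a maximizer. ∎

## Appendix F. Auxiliary Materials

**Lemma 2.** *Let $W(X)$ be a random linear function of $X$, real on $\mathbb D$, and let $m\ge s$. If $\mathbb Ee^{\lambda W(X)}\le e^{m\lambda^2}$ for all $X\in\mathbb D$ and $|\lambda|\le1$, then*

$$
\mathbb EW(X)^{2s}\le(4esm)^s\qquad\text{for all }X\in\mathbb D. \tag{12}
$$

*If $W$ has bounded coefficients and satisfies (12), then $\|\sup_{\mathbb D}|W|\|_{(2s)}\lesssim\sqrt{Dm}$.*

*Proof.* With $\lambda=\sqrt{s/m}$, we have $\mathbb E(\lambda W)^{2s}\le(2s)!\,\mathbb E\cosh(\lambda W)\le(2s)^{2s}e^s$, which is (12). Lemma 1 for $F=W^s$ then gives $\mathbb E\sup_{\mathbb D}W^{2s}\le(4e^9sm)^s$. ∎

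**Lemma 3.** *Let $U$ be a Haar unitary, let $X$ be traceless and Hermitian with $\|X\|_F=1$, and let $y\in\mathbb R^N$ satisfy $\|y\|_2\le1$. Then*

$$
\mathbb E\exp\Big(\frac N6\sum_ky_k(U^\dagger XU)_{kk}\Big)\le e^{\|y\|_2^2}.
$$

*Proof.* Let $G=UH$ be the polar decomposition of an $N\times N$ matrix of independent standard complex Gaussians. By unitary invariance, $U$ is Haar and independent of $H$, and the law of $H$ is invariant under unitary conjugation. By Schur's lemma, the map $B\mapsto\mathbb E[HBH]$ acts on traceless matrices as a scalar $a$. Hence

$$
\mathbb E[G^\dagger XG\mid U]=a\,U^\dagger XU .
$$

The same map sends $I$ to $NI$ and has trace $\mathbb E(\operatorname{trace}H)^2$. Also $\mathbb E\operatorname{trace}H^2=N^2$ and $\mathbb E\operatorname{trace}H^4=2N^3$. Hölder's inequality gives

$$
(N^2-1)a+N=\mathbb E(\operatorname{trace}H)^2\ge\frac{(\mathbb E\operatorname{trace}H^2)^3}{\mathbb E\operatorname{trace}H^4}=\frac{N^3}2,
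$$

so $a\ge N/3$.

Let $x_l$ be the eigenvalues of $X$. Then $(G^\dagger XG)_{kk}=\sum_lx_lE_{kl}$ with independent standard exponential variables $E_{kl}$. The numbers $z_{kl}=Ny_kx_l/(6a)$ sum to zero and satisfy $|z_{kl}|\le|y_kx_l|/2\le1/2$. By Jensen's inequality, the expectation in the lemma is at most

$$
\mathbb E\exp\Big(\sum_{k,l}z_{kl}E_{kl}\Big)=\prod_{k,l}\frac1{1-z_{kl}}\le\exp\sum_{k,l}(z_{kl}+z_{kl}^2)\le e^{\|y\|_2^2}.\qquad∎
$$

**Lemma 4** (Bounded differences [19]). *Suppose a function $g$ of $m$ independent random variables changes by at most $c$ when one variable is changed. Then $\mathbb P(g\ge\mathbb Eg+u)\le e^{-2u^2/(mc^2)}$ for all $u\ge0$.*
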